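# Empirical likelihood for the edges of a Fréchet mean tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical likelihood (EL) for Fréchet means has recently been extended to the open book, which covers phylogenetic trees on three leaves. For larger trees, the questions of interest concern single edges: is a given clade in the mean tree, and how long is its edge? We show that profile EL answers both with one degree of freedom, for any fixed number of leaves and however unresolved or sticky the mean is. The sampling distribution may vary with the sample size $n$. We assume that it converges, in the 2-Wasserstein distance, to a distribution with a density and full support. If the true length $\theta_n$ of an edge satisfies $n\theta_n\to\infty$, the signed root of the EL statistic is asymptotically standard normal. Wilks' theorem therefore holds far below the noise level $n^{-1/2}$. With four or more leaves, the threshold $1/n$ for this normal limit is sharp. Lower confidence bounds are asymptotically valid with no condition on $\theta_n$, and the case $\theta_n=0$ gives a valid test for a clade. Under the same assumptions, Felsenstein's bootstrap support, computed for Fréchet means, yields an asymptotically valid $p$-value. The proofs combine a comparison principle for mean trees with coordinates in which every edge length is a monomial.

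## 1 Introduction

### 1.1 Background and motivation

A sample of phylogenetic trees on $N$ leaves can be summarised by its Fréchet mean in the treespace of Billera, Holmes and Vogtmann (2001). This space is a union of orthants of dimension $N-2$. The mean is often an unresolved tree on a lower-dimensional stratum, where it may stick (Hotz et al., 2013).

Bharath, Le, Yan and Wood (2024) developed EL for the Fréchet mean on the open book, following Owen (2001) in Euclidean space and Kurisu and Otsu (2026) on manifolds. They found three limit laws, according as the mean is non-sticky, sticky or half-sticky, and identified strata of higher codimension as the next difficulty. Their application has three leaves, so the mean has at most one internal edge.

For larger $N$, inference about one edge is a different problem from inference about the whole tree. Projecting a region with $N-2$ degrees of freedom replaces the usual normal quantile by a multiplier of order $\sqrt N$. Profiling avoids this loss for smooth parameters, but an edge length is not smooth. It vanishes identically on open sets of distributions, and the other edges are nuisance parameters that may themselves be close to vanishing, at different rates.

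The available results do not resolve this. The central limit theorems of Barden, Le and Owen (2018), Barden and Le (2018) and Mattingly, Miller and Tran (2023) concern a fixed distribution, and do not distinguish an absent edge from one of length $o(n^{-1/2})$. The confidence sets of Willis (2019) rest on the limit theorem for a fully resolved mean. Jaffe (2026) studies how long a trifurcation in the sample mean persists.

The closest work is that of Lammers, Nye and Huckemann (2024), who test for an edge using a condition that improves on one of Anaya et al. (2020). As they show, the condition is sufficient but not necessary, so some edges of the mean do not satisfy it.

In phylogenetics, the usual measure of confidence in a clade is its bootstrap support (Felsenstein, 1985). Its interpretation as one minus a $p$-value has long been debated. Efron, Halloran and Holmes (1996) defended it to first order, whereas Susko (2009) showed that it is not first-order correct for maximum likelihood and neighbour-joining trees.

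### 1.2 Contributions

Throughout, $N$ is fixed. The sampling distribution may depend on $n$, and converges to one with a density, full support and a finite second moment. Nothing is assumed about the location or stickiness of the mean.

Theorem 4.2 is a Wilks' theorem for the length $\theta_n$ of any one edge. It gives a $\chi^2_1$ limit whenever $n\theta_n\to\infty$, and a one-sided inequality for all $\theta_n\geq0$. Corollary 4.3 turns this into tests and confidence intervals that are uniformly valid over compact classes of such distributions. Simultaneous inference for all $2^N-N-2$ possible edges needs a Bonferroni factor of only $N-2$. Theorem 5.1 gives the corresponding results for the bootstrap. Section 6 shows that the threshold $1/n$ is sharp for $N\ge4$, and that the test can fail without an assumption on the distribution. All these results are first-order; we do not obtain rates for the coverage error.

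The proof has three geometric steps.

1. The means of all nearby distributions lie in one closed orthant.
2. In that orthant, an inequality in each estimating equation implies an inequality for each edge of the mean.
3. In coordinates that record ratios of scales, the estimating equations have a nondegenerate linear expansion, even at unresolved trees, and each edge length is a product of coordinates.

A product of positive coordinates is log-concave, which gives the one-sided inequality. Its level sets are flat on the scale $n^{-1/2}$ unless two factors are $O(n^{-1/2})$, which gives the threshold $1/n$.

Several ideas are borrowed. The second step uses a standard argument for submodular functions (Topkis, 1978). The coordinates in the third are of the nested-set type of De Concini and Procesi (1995). For the effect of the shape of a hypothesis on likelihood ratios and bootstrap proportions, see Chernoff (1954), Efron and Tibshirani (1998) and Drton (2009).

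## 2 Empirical likelihood on the real line

For $c>0$, let
$$
\mathcal B_n(c)=\Big\{p\in(0,1]^n:\ \sum_ip_i=1,\ \ -2\sum_i\log(np_i)\le c^2\Big\}.
$$
This set is compact and convex, and an EL confidence region is its image under the functional of interest. Write $\Phi$ for the standard normal distribution function, and define $c_\alpha$ by $\Phi(c_\alpha)=1-\alpha$. We need the following triangular-array form of Owen's theorem.

**Lemma 2.1.** *For each $n$, let $\xi_1,\dots,\xi_n$ be i.i.d. real random variables. Suppose that their squares are uniformly integrable over $n$ and that their variance $\sigma_n^2$ is bounded away from zero. Then the maximum and minimum of*
$$
\frac{\sqrt n}{\sigma_n}\sum_i\Big(p_i-\frac1n\Big)\xi_i
$$
*over $\mathcal B_n(c)$ converge in probability to $c$ and $-c$. Moreover, $\sum_i(np_i-1)^2$ is bounded on $\mathcal B_n(c)$ by a constant depending only on $c$.*

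## 3 The treespace

### 3.1 Background

Consider trees with leaves $1,\dots,N$, where $N\ge3$, and a root leaf $0$. An internal edge is identified with the *split* that it induces, a partition of $\{0,\dots,N\}$ into two sets of size at least two. The side not containing $0$ is its clade. Let $V$ be the set of all splits. From now on, "edge" means internal edge.

Two splits *conflict*, written $a\sim b$, if each side of one meets each side of the other. Write $X(C)$ for the set of splits that conflict with some member of $C$. A *topology* is a set of splits with no conflicts. Every topology is the edge set of a tree, and is contained in a *binary* topology, which has $N-2$ edges.

The treespace is
$$
M=\{x\in[0,\infty)^V:\ x_ax_b=0\text{ whenever }a\sim b\},
$$
with the length metric $d$ induced by the Euclidean norm $\|\cdot\|$. It is a complete CAT(0) space, and for $N=3$ it is the 3-spider. We write $x_C$ for the restriction of $x$ to $C$. Inequalities between vectors, and positive and negative parts, are coordinatewise.

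Call a distribution $\mu$ on $M$ **regular** if it has a finite second moment, has a density with respect to Lebesgue measure on the top-dimensional orthants, and charges every nonempty open set. We write $\mu_n\to\mu$ for convergence in the 2-Wasserstein distance, that is, weak convergence together with uniform integrability of $\|y\|^2$.

We use the description of geodesics due to Owen and Provan (2011) and Miller, Owen and Provan (2015), in the following form. Define $\Omega$ by
$$
d(x,y)^2=\|x-y\|^2+2\,\Omega(x,y).
$$
Fix a topology $S$, a tree $x\in(0,\infty)^S$ and $y\in M$. Let $A_y$ be the set of edges of $S$ that conflict with an edge of $y$. Let $B_y$ be the set of edges of $y$ that conflict with an edge of $S$.

A *pairing* is a partition of $A_y\cup B_y$ into blocks $A\cup B$, with $A\subseteq A_y$ and $B\subseteq B_y$ nonempty, such that each block is connected under $\sim$. Put $\lambda_A=\|y_B\|/\|x_A\|$. The pairing is *geodesic* if every block $A\cup B$ satisfies:

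- **(G1)** $\lambda_A\le\lambda_{A'}$ for every block $A'\cup B'$ such that $A'$ meets $X(B)$;
- **(G2)** $\lambda_A\|x_C\|\le\|y_{B\cap X(C)}\|$ for every $C\subseteq A$.

**Lemma 3.1.** *A geodesic pairing exists. The function $\Omega(\cdot,y)$ is continuously differentiable on $(0,\infty)^S$. For any geodesic pairing, its gradient $r(x,y)$ is given by*
$$
r_a(x,y)=\lambda_Ax_a\quad(a\in A),\qquad r_a(x,y)=0\quad(a\notin A_y).\tag{3.1}
$$
*In particular, $\|r(x,y)\|\le\|y\|$.*

### 3.2 The Fréchet mean and its estimating equations

For a distribution $\nu$ with a finite first moment, the Fréchet mean $m(\nu)$ is the unique minimiser over $M$ of
$$
G_\nu(x)=\frac12\int\{d(x,y)^2-\|y\|^2\}\,d\nu(y)=\frac12\|x\|^2-\int\{x\cdot y-\Omega(x,y)\}\,d\nu(y).
$$
The function $G_\nu$ is geodesically convex, and $m$ is 1-Lipschitz for the 1-Wasserstein distance (Sturm, 2003). The coordinate $m_s(\nu)$ is the length of the split $s$ in the mean, and is zero when $s$ is absent. We write $\bar y(\nu)=\int y\,d\nu\in\mathbb R^V$ for the Euclidean mean.

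On the orthant $(0,\infty)^S$,
$$
\nabla G_\nu(x)=x-\int F_x(y)\,d\nu(y),\qquad F_x(y)=y_S-r(x,y).\tag{3.2}
$$
The map $F_x$ plays the part of the folding map of the open book, but it varies with $x$.

**Proposition 3.2 (Comparison principle).** *Suppose that $m=m(\nu)$ lies in $[0,\infty)^T$ for a topology $T$. For $x\in(0,\infty)^T$, put $g=\nabla G_\nu(x)$. Then*
$$
\|(m-x)_+\|\le\|g_-\|,\qquad \|(x-m)_+\|^2\le\sum_{a\in T}x_a(g_a)_+.\tag{3.3}
$$
*In particular, $g\ge0$ implies $m\le x$, and $g\le0$ implies $m\ge x$.*

**Proposition 3.3 (A common orthant).** *Suppose that every coordinate of $\bar y(\mu)$ is positive, as it is for regular $\mu$. Then there is a binary topology $T$ such that $m(\nu)\in[0,\infty)^T$ whenever $\bar y(\nu)$ is sufficiently close to $\bar y(\mu)$.*

### 3.3 Coordinates near an unresolved tree

Let $T$ be binary. A set of its edges is *connected* if it forms a subtree. A *nesting* is a family $\mathcal U$ of connected sets of edges with two properties:

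- any two members are either nested or have no vertex in common;
- each $U\in\mathcal U$ has a nonempty *core* $U^\circ=U\setminus\bigcup\{U'\in\mathcal U:U'\subsetneq U\}$.

Let $T_*$ be the set of edges lying in no member of $\mathcal U$. The cores and $T_*$ partition $T$, so $\mathcal U$ has at most $N-2$ members. For $\omega\in(0,\infty)^T$ and $z\in[0,1]^{\mathcal U}$, set
$$
x_a(\omega,z)=\omega_a\prod_{U\ni a}z_U.\tag{3.4}
$$
Letting $z_U$ tend to zero contracts the subtree $U$ to a vertex.

**Proposition 3.4 (Linear expansion).** *Fix a nesting $\mathcal U$ and $\omega^0\in(0,\infty)^T$.*

*(i) Near $(\omega^0,0)$, on a neighbourhood not depending on $y$, the map $(\omega,z)\mapsto r(x(\omega,z),y)$, $z>0$, is Lipschitz with constant $K\|y\|$ for some $K$. Hence this map, and $\Gamma_\nu(\omega,z)=\nabla G_\nu(x(\omega,z))$, extend continuously to $z\ge0$.*

*(ii) Let $\mu_n\to\mu$ with $\mu$ regular. There are a matrix $J$ and vectors $g^U\ge0$, with $g^U$ supported on $U^\circ$, for which the following holds. If $(\omega^n,z^n)\to(\omega^0,0)$, $z^n>0$, $\tilde z^n\ge0$, and*
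$$
\tilde\omega^n_a=\omega^n_a(1+v_a/\sqrt n),\qquad \sqrt n\,(\tilde z^n-z^n)\to\beta,
$$
*then*
$$
\sqrt n\,\{\Gamma_{\mu_n}(\tilde\omega^n,\tilde z^n)-\Gamma_{\mu_n}(\omega^n,z^n)\}\to Jv+\sum_U\beta_Ug^U.\tag{3.5}
$$

*(iii) Every $h\in\mathbb R^T$ can be written as $Jv(h)+\sum_U\beta_U(h)g^U$, with $v(h)$ and $\beta(h)$ linear in $h$. Here $\beta_U(h)$ is a positive multiple of $\sum_{a\in U^\circ}\omega^0_ah_a$, and $v_a(\cdot)$ is not identically zero for $a\in T_*$.*

By continuity, (3.3) also holds for $x=x(\omega,z)$ and $g=\Gamma_\nu(\omega,z)$ when some of the $z_U$ vanish.

## 4 Intrinsic empirical likelihood for an edge

### 4.1 The profile likelihood

Given trees $Y_1,\dots,Y_n$, let $P_n$ be their empirical distribution. For probability weights $p$, let $\nu_p=\sum_ip_i\delta_{Y_i}$. The EL ratio at $x\in M$, and its profile for a split $s$, are
$$
\mathcal R_n(x)=\max\Big\{\prod_i np_i:\ m(\nu_p)=x\Big\},\qquad \mathcal R_n(s,t)=\max_{x:\,x_s=t}\mathcal R_n(x),
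$$
where an empty maximum is zero. For $N=3$, $\mathcal R_n(x)$ is the ratio of Bharath et al. (2024). The signed root is
$$
\rho_n(s,t)=\operatorname{sign}\{m_s(P_n)-t\}\,\{-2\log\mathcal R_n(s,t)\}^{1/2}.
$$

The set $\{t:|\rho_n(s,t)|\le c\}$ is the image of $\mathcal B_n(c)$ under the continuous map $p\mapsto m_s(\nu_p)$. It is therefore an interval $[t_n^-(s,c),t_n^+(s,c)]$ containing $m_s(P_n)$, and
$$
\rho_n(s,t)>c\iff t<t_n^-(s,c),\qquad \rho_n(s,t)<-c\iff t>t_n^+(s,c).\tag{4.1}
$$

### 4.2 Reduction to one estimating equation

In the rest of this section and in Section 5 we work under the following assumption.

**(A)** $N\ge3$ is fixed, $Y_1,\dots,Y_n$ are i.i.d. with distribution $\mu_n$, and $\mu_n\to\mu$ with $\mu$ regular.

The $\mu_n$ themselves need not be regular. For a given split $s$, write $\theta_n=m_s(\mu_n)$.

Call a sequence of random distributions $\nu_n$ a *root-$n$ perturbation* if
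$$
\sqrt n\int\varphi_n\,d(\nu_n-\mu_n)=O_p(1)
$$
for every nonrandom sequence of Borel functions with $|\varphi_n(y)|\le\|y\|$. By Chebyshev's inequality, $P_n$ is one, and so is the empirical distribution of a bootstrap sample. By Lemma 2.1 and the Cauchy–Schwarz inequality, so is $\nu_p$ for any data-dependent $p\in\mathcal B_n(c)$.

**Proposition 4.1.** *Assume (A) and fix a split $s$. Every subsequence has a further subsequence along which the following holds. There are nonrandom functions $\psi_n$, with $|\psi_n(y)|\le K\|y\|$ and $\sigma_n^2=\operatorname{var}_{\mu_n}\psi_n$ bounded away from zero, such that for every root-$n$ perturbation $\nu_n$ and every $\delta>0$, the variable*
$$
\Delta_n=\frac{\sqrt n}{\sigma_n}\int\psi_n\,d(\nu_n-\mu_n)
$$
*satisfies:*

*(a) $\operatorname{pr}\{\Delta_n\le-\delta,\ m_s(\nu_n)\ge\theta_n,\ m_s(\nu_n)>0\}\to0$;*

*(b) if $n\theta_n\to\infty$, then $\operatorname{pr}\{\Delta_n\ge\delta,\ m_s(\nu_n)\le\theta_n\}\to0$.*

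The proposition does not say that $m_s$ is approximately linear. It says that one linear statistic determines the direction in which $m_s$ moves.

### 4.3 Asymptotic results

**Theorem 4.2 (Wilks' theorem for an edge).** *Assume (A). Let $s$ be any split and let $c>0$.*

*(i) With no condition on $\theta_n\ge0$,*
$$
\limsup_{n\to\infty}\operatorname{pr}\{\rho_n(s,\theta_n)>c\}\le1-\Phi(c).
$$

*(ii) If $n\theta_n\to\infty$, then $\rho_n(s,\theta_n)$ converges in distribution to $N(0,1)$, and $-2\log\mathcal R_n(s,\theta_n)$ converges in distribution to $\chi^2_1$.*

*(iii) Simultaneously over all splits,*
$$
\limsup_{n\to\infty}\operatorname{pr}\{\rho_n(a,m_a(\mu_n))>c\text{ for some }a\in V\}\le(N-2)\{1-\Phi(c)\}.
$$

**Corollary 4.3.** *Fix $N\ge3$ and $\alpha\in(0,1/2)$. Let $\mathcal C$ be a class of regular distributions that is compact in the 2-Wasserstein distance, and let $\kappa_n\to\infty$ arbitrarily slowly. The following hold uniformly over $\mu\in\mathcal C$.*

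*(i) The lower bound $t_n^-(s,c_\alpha)$ exceeds $m_s(\mu)$ with probability at most $\alpha+o(1)$. In particular, the test that declares $s$ present when $-2\log\mathcal R_n(s,0)>c_\alpha^2$ has size at most $\alpha+o(1)$.*

*(ii) The interval*
$$
\big[\,t_n^-(s,c_{\alpha/2}),\ \max\{t_n^+(s,c_{\alpha/2}),\ \kappa_n/n\}\,\big]
$$
*covers $m_s(\mu)$ with probability at least $1-\alpha-o(1)$.*

*(iii) If the critical values are computed with $\alpha/(N-2)$ in place of $\alpha$, each of these guarantees holds for all splits simultaneously.*

*Remark 4.1.* Under (A), the interval $[t_n^-,t_n^+]$ has length $O_p(n^{-1/2})$. Indeed, $d(m(\nu_p),m(P_n))\le\sum_i|p_i-1/n|\,\|Y_i\|$, and Lemma 2.1 applies. The test in (i) therefore detects every edge of a fixed population mean with probability tending to one.

*Remark 4.2.* The three regimes of the open book do not enter the calibration. For a fixed regular $\mu$, every edge of the mean has a $\chi^2_1$ limit, whatever happens at the unresolved vertices.

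## 5 Bootstrap calibration

Let $P_n^*$ be the empirical distribution of $n$ trees drawn with replacement from the sample. Put
$$
B_n(s,t)=\operatorname{pr}\{m_s(P_n^*)>t\mid Y_1,\dots,Y_n\}.
$$
Then $B_n(s,0)$ is Felsenstein's bootstrap support for $s$, with the Fréchet mean as the tree estimator. Inverting $B_n(s,\cdot)$ gives percentile confidence bounds for the length of $s$.

**Theorem 5.1.** *Assume (A). Let $s$ be any split and let $\alpha\in(0,1)$.*

*(i) With no condition on $\theta_n\geq0$, $\ \limsup_n\operatorname{pr}\{B_n(s,\theta_n)\ge1-\alpha\}\le\alpha$.*

*(ii) If $n\theta_n\to\infty$, then $B_n(s,\theta_n)$ converges in distribution to the uniform law on $(0,1)$.*

*(iii) The probability that some split absent from $m(\mu_n)$ receives support at least $1-\alpha$ is at most $(N-2)\alpha+o(1)$.*

*Remark 5.1.* The bootstrap is in general inconsistent for the law of an estimator near a boundary (Andrews, 2000). The theorem does not use such consistency, since it involves only the sign of $m_s(P_n^*)-\theta_n$. It concerns Fréchet means of samples of trees, and makes no claim about maximum likelihood trees.

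## 6 Illustrations of sharpness

### 6.1 Edges of length $1/n$

**Proposition 6.1.** *Let $N\ge4$ and $\zeta>0$. There are a split $s$ and regular distributions $\mu_n$ satisfying (A), with $\theta_n=\zeta^2/n$, such that for every $c>0$,*
$$
\limsup_n\operatorname{pr}\{\rho_n(s,\theta_n)<-c\}>1-\Phi(c).
$$

Thus no fixed lower bound on $n\theta_n$ gives the normal limit in Theorem 4.2(ii). Unlike the lower confidence bound, the unmodified upper bound is not uniformly valid.

### 6.2 A distribution that is not regular

Take $N=4$ and the clades $s=\{3,4\}$, $a=\{1,2\}$, $b=\{2,3,4\}$ and $f=\{2,3\}$. The conflicts among them are $a\sim b$, $a\sim f$ and $s\sim f$. Write $\mathbf 1_C$ for the tree with unit lengths on $C$. Give weights $\pi_1,\pi_2,\pi_3>0$ to $\mathbf 1_s$, $\mathbf 1_a$ and $\mathbf 1_{\{b,f\}}$. This configuration is similar to Example 1 of Anaya et al. (2020).

Formula (A.1) below gives
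$$
\Omega(x,\mathbf 1_s)\ge x_f,\qquad\Omega(x,\mathbf 1_a)\ge x_b,\qquad\Omega(x,\mathbf 1_{\{b,f\}})\ge x_a+x_s.
$$
For equal weights it follows that $G(x)\ge\|x\|^2/2$, so the mean is the star tree.

If $\pi_1>\pi_3$, then $s$ is in the mean by Theorem 3.1 of Lammers et al. (2024). If $\pi_1\le\pi_3$ and $\pi_1^2+\pi_2^2>2\pi_3^2$, then the gradient (3.2) vanishes at
$$
\Big(1-\frac{\sqrt2\,\pi_3}{(\pi_1^2+\pi_2^2)^{1/2}}\Big)(\pi_1\mathbf 1_s+\pi_2\mathbf 1_a),
$$
so $s$ is again in the mean.

The hypothesis that $s$ is absent therefore lies within $\{\pi_1\le\pi_3,\ \pi_1^2+\pi_2^2\le2\pi_3^2\}$. At equal weights, the tangent cone of this set is a wedge strictly smaller than a half-plane. Here EL is the trinomial likelihood. By the theorem of Chernoff (1954), the test of Corollary 4.3(i) has asymptotic rejection probability greater than $\alpha$.

## Appendix A. Proofs

### A.1 Proof of Lemma 2.1

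Put $u_i=(\xi_i-\bar\xi)/(\sigma_n\sqrt n)$, where $\bar\xi$ is the sample mean. Then $\sum u_i=0$. Uniform integrability gives $\sum u_i^2\to1$ and $\max|u_i|\to0$ in probability. The quantity to be optimised is $\sum np_iu_i$.

For $0<t<c$, the weights $np_i=1+tu_i$ lie in $\mathcal B_n(c)$ with probability tending to one, and give the value $t+o_p(1)$. Conversely, sum the inequalities
$$
\log(np_i)+\log(1-cu_i)\le np_i(1-cu_i)-1.
$$
This gives $-c^2+o_p(1)\le-c\sum np_iu_i$ uniformly on $\mathcal B_n(c)$. The minimum is treated by changing signs.

Finally, the nonnegative terms $np_i-1-\log(np_i)$ sum to at most $c^2/2$. Hence the $np_i$ are bounded, and each term is at least a constant multiple of $(np_i-1)^2$. ∎

### A.2 Proof of Lemma 3.1

Consider a path from $x$ to $y$ parametrised by $[0,1]$. For $a\in A_y$, let $t_a\in(0,1)$ be the first time at which coordinate $a$ vanishes. Coordinate $b\in B_y$ is zero until time $t_b=\max_{a\sim b}t_a$. The energy of the path is therefore at least
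$$
\sum_{a\in A_y}\frac{x_a^2}{t_a}+\sum_{b\in B_y}\frac{y_b^2}{1-t_b}+\sum_{e\notin A_y\cup B_y}(x_e-y_e)^2.
$$
For any choice of the $t_a$, this bound is attained by a path in $M$ whose coordinates are piecewise linear. Substituting $\lambda_a=(1-t_a)/t_a$ gives
$$
\Omega(x,y)=\frac12\min_{\lambda>0}\Big\{\sum_{a\in A_y}x_a^2\lambda_a+\sum_{b\in B_y}\frac{y_b^2}{\ell_b}\Big\},\qquad \ell_b=\min_{a\in S,\,a\sim b}\lambda_a.\tag{A.1}
$$
Variational expressions of this kind also occur for structured sparsity norms (Obozinski and Bach, 2012).

The objective is strictly convex and coercive in $\log\lambda$. Its minimiser is therefore unique and continuous in $x$, and $\Omega(\cdot,y)$ is continuously differentiable with $r_a=x_a\lambda_a$. The minimiser is characterised by
$$
\sum_ax_a^2\lambda_au_a\ \ge\ \sum_b\frac{y_b^2}{\ell_b}\min\{u_a:a\sim b,\ \lambda_a=\ell_b\}\qquad\text{for all }u\in\mathbb R^{A_y}.\tag{A.2}
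$$

Given the minimiser, join $a$ to $b$ when $a\sim b$ and $\lambda_a=\ell_b$. On a component $A\cup B$ of this graph, $\lambda$ is constant. Taking $u=\pm\mathbf 1_A$ in (A.2) shows that the constant is $\|y_B\|/\|x_A\|$. Taking $u=-\mathbf 1_C$ gives (G2), and (G1) follows from the definition of $\ell_b$. So the components form a geodesic pairing.

Conversely, given a geodesic pairing, put $\lambda_a=\lambda_A$ on each block. By (G1) and connectedness, $\ell_b=\lambda_A$ for $b\in B$. To verify (A.2), it suffices to show for each block that
$$
\lambda_A^2\sum_{a\in A}x_a^2u_a\ge\sum_{b\in B}y_b^2\min_{a\in A,\,a\sim b}u_a.
$$
Equality holds for constant $u$, and for $u=\mathbf 1_{A\setminus C}$ the inequality is equivalent to (G2). Integrating over the level sets of $u$ gives the general case. Thus $\lambda$ is the minimiser, and (3.1) follows. ∎

We record two consequences.

**Derivatives.** Along a polynomial curve in the open orthant, each pairing is geodesic on a finite union of intervals. Hence $r$ is continuous and piecewise smooth along the curve. On each piece, for $a\in A$,
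$$
\mathrm dr_a=r_a\sum_{e\in A}\frac{x_e^2}{\|x_A\|^2}\,(\mathrm d\log x_a-\mathrm d\log x_e).\tag{A.3}
$$

**The subtree of a block.** An edge of $S$ conflicts with a split $b$ exactly when it lies in both of the subtrees spanned by the two sides of $b$. So $S\cap X(b)$ is connected. Since blocks are connected under $\sim$, the set $\hat A=S\cap X(B)$ is a connected set containing $A$. By (G1),
$$
\lambda_Ax_e\le r_e\le\|y\|\qquad(e\in\hat A).\tag{A.4}
$$

### A.3 Proof of Proposition 3.2

By (A.3), on each piece the Jacobian of $r$ has blocks $\lambda_A(I-x_Ax_A^\top/\|x_A\|^2)$. These are positive semidefinite, with nonpositive off-diagonal entries. Thus $\Omega(\cdot,y)$ is convex and submodular on the open orthant, and by continuity on its closure. Consequently $G=G_\nu$ is 1-strongly convex there, and
$$
G(m\wedge x)+G(m\vee x)\le G(m)+G(x).\tag{A.5}
$$

Put $u=(m-x)_+$. Since $m$ is the minimiser, strong convexity gives
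$$
G(m\wedge x)\ge G(m)+\tfrac12\|u\|^2,\qquad G(m\vee x)\ge G(x)+g\cdot u+\tfrac12\|u\|^2.
$$
With (A.5), these yield $\|u\|^2\le-g\cdot u\le\|g_-\|\,\|u\|$.

Exchanging the roles of $m\wedge x$ and $m\vee x$ yields $\|(x-m)_+\|^2\le g\cdot(x-m)_+$. The second inequality follows because $(x-m)_+\le x$. ∎

### A.4 Proof of Proposition 3.3

Let $x=m(\nu)$ have topology $S$, and let $P\subseteq S$. Let $D$ be the set of splits $b$ for which $S\cap X(b)$ is a nonempty subset of $P$. We first show that
$$
\|\bar y_D(\nu)\|\le\|\bar y_P(\nu)\|.\tag{A.6}
$$
Necessary conditions of this type go back to Anaya et al. (2020).

Let $Y$ have distribution $\nu$, and let $\lambda$ be the minimiser in (A.1) for $(x,Y)$, with $\lambda_a=0$ for $a\notin A_Y$. The gradient (3.2) vanishes at $x$, so $x_aE\lambda_a\le\bar y_a(\nu)$.

Apply (A.2) with $u_a=E\lambda_a$ on $P$ and $u_a=0$ elsewhere. For $b\in D$, every $a\in S$ with $a\sim b$ has $u_a\ge E\ell_b$. Taking expectations and using the Cauchy–Schwarz inequality,
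$$
\sum_{a\in P}(x_aE\lambda_a)^2\ \ge\ \sum_{b\in D}E\Big(\frac{Y_b^2}{\ell_b};\,Y_b>0\Big)E\ell_b\ \ge\ \sum_{b\in D}\bar y_b(\nu)^2.
$$
This proves (A.6).

Now suppose that the topologies $S$ and $S'$ of $m(\nu)$ and $m(\nu')$ contain conflicting splits. Put $P=S\cap X(S')$ and $P'=S'\cap X(S)$. Then $P'\subseteq D$.

Choose $a\in P$ and a binary topology containing $S$. The two nearest-neighbour interchanges at $a$ produce two splits that conflict with $a$ and with each other, and with no other edge of $S$. Both lie in $D$, and at most one lies in $P'$. Hence
$$
\|\bar y_{P'}(\nu)\|^2+\min_b\bar y_b(\nu)^2\le\|\bar y_P(\nu)\|^2.
$$
The same holds for $\nu'$ with $P$ and $P'$ exchanged. The two inequalities are contradictory when $\bar y(\nu)$ and $\bar y(\nu')$ are both close to $\bar y(\mu)$.

The union of the topologies of all these nearby means therefore has no conflicts. Any binary topology containing it will serve as $T$. ∎

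### A.5 Proof of Proposition 3.4

Write $\tau_U=\prod_{U'\supseteq U}z_{U'}$. Adjoin to $\mathcal U$ a symbol $*$, regarded as containing every edge and lying strictly above every member. Its core is $T_*$, and $\tau_*=1$.

**(i)** By (A.3), the derivatives of $r_a$ with respect to $\log\omega_e$ are bounded by $\|y\|$. Also, for $a\in A$,
$$
\frac{\partial r_a}{\partial z_U}=\frac{\lambda_Ax_a}{z_U}\Big(1_{\{a\in U\}}-\frac{\|x_{A\cap U}\|^2}{\|x_A\|^2}\Big).\tag{A.7}
$$
This has modulus at most $\lambda_A\|x_U\|/z_U$, and vanishes unless $A$ meets both $U$ and its complement.

In that case the connected set $\hat A$ contains an edge $e\notin U$ sharing a vertex with $U$. Every member of $\mathcal U$ containing $e$ strictly contains $U$, so $x_e\ge\omega_e\tau_U/z_U$. Since $\|x_U\|\le\|\omega\|\tau_U$, inequality (A.4) gives
$$
\lambda_A\|x_U\|/z_U\le\|\omega\|\,\|y\|/\omega_e.
$$
Integrating along segments in $(\omega,z)$ proves (i).

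**(ii)** Call $y$ *generic* if it is binary and
$$
\|y_B\|/\|y_{B'}\|\ne\|\omega^0_C\|/\|\omega^0_{C'}\|
$$
for all distinct nonempty sets $B,B'$ of its edges and all nonempty $C,C'\subseteq T$. Since $\mu$ has a density, $\mu$-almost every $y$ is generic. Fix such a $y$.

*Step 1: one pairing is geodesic throughout a neighbourhood.* Choose a pairing that is geodesic for $(x(\omega,z),y)$ along some sequence $(\omega,z)\to(\omega^0,0)$ with $z>0$. For a block $A\cup B$, let $W$ be the smallest member of $\mathcal U\cup\{*\}$ containing $\hat A$.

The maximal members strictly below $W$ are vertex-disjoint, and $\hat A$ is connected. So $\hat A$ contains an edge $e$ of the core $W^\circ$. By (A.4), along the sequence,
$$
\|x_A\|\ge\|y_B\|\,\omega_e\tau_W/\|y\|.
$$
Hence $A$ itself meets $W^\circ$. It follows that, however $(\omega,z)$ tends to $(\omega^0,0)$,
$$
x_A/\tau_W\to\omega^0_{A\cap W^\circ}\ne0.\tag{A.8}
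$$

Each condition in (G1) and (G2) has the form
$$
\|x_{C}\|/\|x_A\|\le\|y_{B'}\|/\|y_B\|.\tag{A.9}
$$
In (G2), $C\subseteq A$ may be taken nonempty, and then $B'\subseteq B$ is nonempty. If $B'=B$, the condition holds identically. In (G1), $C\cup B'$ is another block and $C$ meets $\hat A$, so the sets $W$ of the two blocks are nested.

In both cases, (A.8) shows that the left side of (A.9) has a limit as $(\omega,z)\to(\omega^0,0)$. The limit is $0$, $\infty$, or a ratio of norms of subvectors of $\omega^0$. It satisfies (A.9), because the chosen sequence does. When $B'\ne B$, genericity makes the inequality strict. The pairing is therefore geodesic for all $(\omega,z,y')$ near $(\omega^0,0,y)$ with $z>0$.

*Step 2: the derivatives converge.* On this neighbourhood, (A.3) and (A.7) hold with fixed blocks. By (A.8), the coefficient $r_ax_e^2/\|x_A\|^2$ in (A.3) converges to
$$
q_{ae}(y)=\|y_B\|\,\frac{\omega^0_a(\omega^0_e)^2}{\|\omega^0_{A\cap W^\circ}\|^3}\qquad\text{if }a,e\in A\cap W^\circ,
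$$
and to zero otherwise. Set $q_{ae}(y)=0$ for all other pairs.

Suppose that $A$ meets both $U$ and its complement. Then $U$ lies strictly below $W$, and $x_{A\cap U}/(z_U\|x_A\|)$ converges to a finite vector supported on $U^\circ$. In particular, $\|x_{A\cap U}\|^2/\|x_A\|^2=O(z_U^2)$. Hence, in all cases, (A.7) converges to a limit $g_a^U(y)\ge0$ that vanishes unless $a\in U^\circ$.

*Step 3: integration.* Let
$$
\varphi_n(y)=\sqrt n\,\{r(x(\tilde\omega^n,\tilde z^n),y)-r(x(\omega^n,z^n),y)\},
$$
using the extension in (i) where necessary. Integrate the derivatives along the segment between the two points. If $y_n\to y$ with $y$ generic, this gives
$$
\varphi_{n,a}(y_n)\to\sum_eq_{ae}(y)(v_a-v_e)+\sum_U\beta_Ug^U_a(y).
$$
By (i), $\|\varphi_n(y)\|$ is bounded by a constant multiple of $\|y\|$. Skorokhod's representation and uniform integrability then show that $\int\varphi_n\,d\mu_n$ converges to the $\mu$-integral of the limit.

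Put $q_{ae}=\int q_{ae}(y)\,d\mu$. Adding the contribution of the term $x$ in (3.2) gives (3.5), with
$$
(Jv)_a=1_{\{a\in T_*\}}\,\omega^0_av_a+\sum_eq_{ae}(v_a-v_e),
$$
$$
g^U_a=1_{\{a\in U^\circ,\ U\text{ maximal in }\mathcal U\}}\,\omega^0_a+\int g^U_a(y)\,d\mu.
$$

**(iii)** We claim that $q_{ae}>0$ for distinct $a,e\in U^\circ$, and that $g^U\ne0$. The second claim is clear when $U$ is maximal. Otherwise, let $U^+$ be the smallest member strictly containing $U$. Being connected, $U^+$ has an edge $e\notin U$ sharing a vertex with $U$, and this edge lies in the core of $U^+$. Choose any $a\in U^\circ$.

For either claim, consider the path $a=e_1,\dots,e_l=e$ in the tree $T$. Its last edge lies in the core of the smallest member of $\mathcal U$ containing the path.

Let $D_0,D_1$ be the leaf sets of the two branches at the first vertex of the path. Let $D_2,\dots,D_l$ be those at its interior vertices, and $C,C'$ those at its last vertex. Then $e_i$ has side $D_0\cup\dots\cup D_i$.

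Prune the branch $C$ and regraft it beside $D_0$. This gives a binary topology in which $e_1,\dots,e_l$ are replaced by $b_1,\dots,b_l$, where $b_j$ has side $C\cup D_0\cup\dots\cup D_{j-1}$. We have $b_j\sim e_i$ exactly when $j\le i$.

For $y$ with this topology, consider the single block $A=\{e_1,\dots,e_l\}$, $B=\{b_1,\dots,b_l\}$. Condition (G2) is automatic for subsets containing $e_l$. Every other nonempty subset conflicts with $b_1$. So the block is geodesic near $(\omega^0,0)$ provided that
$$
y_{b_1}/\|y_B\|>\lim\|x_{A\setminus\{e_l\}}\|/\|x_A\|.
$$
The limit is less than one. These $y$ therefore form a nonempty open set, which has positive $\mu$-measure. For generic $y$ in this set, $q_{ae}(y)>0$ in the first case, and $g^U_a(y)=\|y_B\|\,\omega_a^0/\omega_e^0>0$ in the second. This proves both claims.

The matrix $J$ is block diagonal over $T_*$ and the cores. On $T_*$ it is strictly diagonally dominant, and hence invertible. On a core $U^\circ$, the numbers $\omega_a^0q_{ae}$, $a\neq e$, are positive and symmetric. There the kernel of $J$ consists of the constants, and its range is $\{h:\sum_{a\in U^\circ}\omega^0_ah_a=0\}$. Take
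$$
\beta_U(h)=\sum_{a\in U^\circ}\omega^0_ah_a\Big/\sum_{a\in U^\circ}\omega^0_ag^U_a,
$$
and let $v(h)$ be the least-norm solution of $Jv=h-\sum_U\beta_U(h)g^U$. ∎

### A.6 Proof of Proposition 4.1

Take $T$ from Proposition 3.3. Then $m(\mu_n)\in[0,\infty)^T$ for large $n$, and $m(\nu_n)\in[0,\infty)^T$ with probability tending to one. If $s\notin T$, then $\theta_n=0$ and $\operatorname{pr}\{m_s(\nu_n)>0\}\to0$, so any coordinate function serves as $\psi_n$.

Suppose that $s\in T$. Pass to a subsequence on which $\theta_n$ is always positive or always zero.

*Step 1: an interior reference point.* Put $\varepsilon_n=n^{-2N}\theta_n^2$ in the first case and $\varepsilon_n=n^{-2N}$ in the second. Let $x^n$ minimise $G_{\mu_n}(x)-\varepsilon_n\sum_{a\in T}\log x_a$ over $(0,\infty)^T$. Then
$$
\nabla_aG_{\mu_n}(x^n)=\varepsilon_n/x^n_a>0.\tag{A.10}
$$
By (3.3), $x^n\ge m(\mu_n)$ and $\|x^n-m(\mu_n)\|^2\le N\varepsilon_n$. Thus $x^n$ is bounded, and
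$$
x_s^n=\theta_n\{1+O(n^{-N})\}\ \text{ if }\theta_n>0,\qquad x^n_s=O(n^{-N})\ \text{ if }\theta_n=0.\tag{A.11}
$$

*Step 2: a nesting.* Pass to a subsequence on which every $x^n_a$ converges and every ratio $x_a^n/x_e^n$ converges in $[0,\infty]$. Let $\mathcal U$ consist of the nonempty connected sets $U$ such that $\|x_U^n\|\to0$, and $\|x^n_U\|/x^n_e\to0$ for every edge $e\notin U$ sharing a vertex with $U$.

Suppose that two members share a vertex and neither contains the other. Then each contains an outside edge adjacent to the other, so each norm is negligible relative to the other. This is impossible. Similarly, $U'\subsetneq U$ implies $\|x^n_{U'}\|/\|x^n_U\|\to0$, so cores are nonempty. Thus $\mathcal U$ is a nesting.

If $x_a^n\to0$, the component of $\{e:x_e^n=O(x_a^n)\}$ containing $a$ belongs to $\mathcal U$. Hence $x_a^n$ has a positive limit for $a\in T_*$, and $x_a^n/\|x_U^n\|$ has a positive limit for $a\in U^\circ$.

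Put $z_U^n=\|x^n_U\|/\|x^n_{U^+}\|$, with denominator one when $U$ is maximal. Then $x^n=x(\omega^n,z^n)$, where $\omega^n\to\omega^0>0$ and $z^n\to0$.

*Step 3: the estimating function.* Let $\underline z_n=\min_{U\ni s}z_U^n$, with $\underline z_n=1$ if $s\in T_*$. Pass to a subsequence on which
$$
\sqrt n\,z^n_U\to\zeta_U\in[0,\infty]\quad(U\in\mathcal U),\qquad \underline z_n/z^n_U\to\gamma_U\quad(U\ni s).
$$
Using Proposition 3.4(iii), define $w\in\mathbb R^T$ by
$$
w\cdot h=v_s(h)\ \text{ if }s\in T_*,\qquad w\cdot h=\sum_{U\ni s}\gamma_U\beta_U(h)\ \text{ otherwise}.
$$
In the second case some $\gamma_U$ equals one and the cores are disjoint. So $w\ne0$ in both cases.

Set $\psi_n=w\cdot F_{x^n}$. It is bounded by a multiple of $\|y\|$. On the open orthant of $T$ it equals $w\cdot y_T$, so regularity of $\mu$ and weak convergence keep its variance away from zero. The vector
$$
H_n=\sqrt n\int F_{x^n}\,d(\nu_n-\mu_n)
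$$
is $O_p(1)$, and $\Delta_n=w\cdot H_n/\sigma_n$.

Let $(\tilde\omega^n,\tilde z^n)$ be nonrandom and as in Proposition 3.4(ii). Moving to this point changes $F$ by at most $O(n^{-1/2})\|y\|$. Since $\nu_n$ is a root-$n$ perturbation,
$$
\sqrt n\,\Gamma_{\nu_n}(\tilde\omega^n,\tilde z^n)=\sqrt n\,\nabla G_{\mu_n}(x^n)+Jv+\sum_U\beta_Ug^U-H_n+o_p(1).\tag{A.12}
$$

*Step 4: proof of (a).* For $h\in\mathbb R^T$, put
$$
\tilde\omega^n_a=\omega^n_a\{1+v_a(h)/\sqrt n\},\qquad\tilde z^n_U=\{z_U^n+\beta_U(h)/\sqrt n\}_+,\qquad\tilde x^n=x(\tilde\omega^n,\tilde z^n).\tag{A.13}
$$
Then $\sqrt n(\tilde z_U^n-z_U^n)\to\max\{\beta_U(h),-\zeta_U\}\ge\beta_U(h)$. Since $g^U\ge0$ and $\nabla G_{\mu_n}(x^n)\geq0$, the right side of (A.12) is at least $h-H_n+o_p(1)$. By the comparison principle, for every $\eta>0$,
$$
\operatorname{pr}\{H_n\le h-\eta\mathbf 1,\ m_s(\nu_n)>\tilde x^n_s\}\to0.\tag{A.14}
$$

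Suppose that $w\cdot h<0$. The inequality $(1+t)_+\le e^t$ gives
$$
\frac{\tilde x_s^n}{x^n_s}\le\exp\Big\{\frac{v_s(h)}{\sqrt n}+\sum_{U\ni s}\frac{\beta_U(h)}{\sqrt n\,z^n_U}\Big\}=\exp\Big\{\frac{w\cdot h+o(1)}{\sqrt n\,\underline z_n}\Big\}.
$$
If $\theta_n>0$, this and (A.11) give $\tilde x_s^n<\theta_n$ for large $n$.

If $\theta_n=0$, then (A.11) and (3.4) give $\underline z_n=O(1/n)$. Some $U\ni s$ has $\gamma_U>0$ and $\beta_U(h)<0$. For this $U$ we have $z_U^n=O(1/n)$, so $\tilde z^n_U=0$ and $\tilde x_s^n=0$ for large $n$.

Any compact subset of the open half-space $\{w\cdot h<0\}$ is covered by finitely many sets $\{h'\le h-\eta\mathbf 1\}$ with $w\cdot h<0$ and $\eta>0$. Tightness of $H_n$ and (A.14) now prove (a).

*Step 5: proof of (b).* Suppose that $n\theta_n\to\infty$. If two members containing $s$ had $\zeta_U<\infty$, then (3.4) would give $x_s^n=O(1/n)$. So at most one does.

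Fix $h$ with $w\cdot h>0$. Use (A.13), except that $\tilde z_U^n=0$ for every $U\not\ni s$ with $\zeta_U<\infty$. Call an edge *live* if it lies in none of these sets. Then $s$ is live, and $\tilde x_a^n=0$ for every edge that is not live.

If every $U\ni s$ has $\zeta_U=\infty$, then
$$
\log\frac{\tilde x_s^n}{x_s^n}=\frac{w\cdot h+o(1)}{\sqrt n\,\underline z_n}.
$$
If one $U\ni s$ has $\zeta_U<\infty$, then $w\cdot h=\beta_U(h)>0$. The factor $\tilde z_U^n/z_U^n$ then has lower limit greater than one, while the other factors of $\tilde x_s^n/x_s^n$ tend to one. In both cases $\tilde x^n_s>x^n_s\ge\theta_n$ for large $n$.

For large $n$, every $U$ containing a live edge has $\tilde z_U^n=z_U^n+\beta_U(h)/\sqrt n$. Recall that $g^U$ is supported on $U^\circ$. At a live edge $a$, the term $Jv+\sum_U\beta_Ug^U$ in (A.12) therefore equals $h_a$.

By (3.4), a live edge also has $x_a^n$ at least a constant multiple of $n^{-N/2}x^n_s$. So (A.10) gives $\sqrt n\,\nabla_aG_{\mu_n}(x^n)\to0$. The $a$th coordinate of (A.12) is thus $h_a-H_{n,a}+o_p(1)$.

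On the event $\{H_n\ge h+\eta\mathbf 1\}$, apart from a set of probability tending to zero, every term of the sum in (3.3) then vanishes at $\tilde x^n$. Hence $m(\nu_n)\ge\tilde x^n$, and $m_s(\nu_n)>\theta_n$. Covering compact subsets of $\{w\cdot h>0\}$ as in Step 4 proves (b). ∎

### A.7 Proofs of Theorem 4.2 and Corollary 4.3

It suffices to argue along the subsequences of Proposition 4.1. By Lindeberg's theorem,
$$
Z_n=\frac{\sqrt n}{\sigma_n}\int\psi_n\,d(P_n-\mu_n)\to N(0,1)
$$
in distribution. By Lemma 2.1, as $p$ ranges over $\mathcal B_n(c)$, the value of $\Delta_n$ at $\nu_p$ has extremes $Z_n\pm c+o_p(1)$.

Fix $\delta>0$. Each implication below holds outside an event whose probability tends to zero. The optimising weights are chosen measurably.

1. If $Z_n<c-\delta$, then $t_n^-\le\theta_n$. Apply (a) to the weights minimising $\Delta_n$.

When $n\theta_n\to\infty$, there are three more.

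2. If $Z_n>c+\delta$, then $t_n^->\theta_n$. Apply (b) to the weights attaining $t_n^-$.
3. If $Z_n>-c+\delta$, then $t_n^+>\theta_n$. Apply (b) to the weights maximising $\Delta_n$.
4. If $Z_n<-c-\delta$, then $t_n^+<\theta_n$. Apply (a) to the weights attaining $t_n^+$.

Use (4.1) and let $\delta\to0$. The first implication gives part (i). All four together show that both tail probabilities of $\rho_n(s,\theta_n)$ converge to $1-\Phi(c)$ for every $c>0$, which is part (ii).

For part (iii), with probability tending to one we have $m_a(P_n)=m_a(\mu_n)=0$ for all $a\notin T$. The signed roots for these splits are then zero. Apply part (i) to the $N-2$ splits of $T$.

If a statement in Corollary 4.3 failed, it would fail along a convergent sequence of members of $\mathcal C$, to which the preceding arguments apply. Part (i) of the corollary thus follows from part (i) of the theorem.

For part (ii), pass to a subsequence on which either $\theta_n\le\kappa_n/n$ always or $\theta_n>\kappa_n/n$ always. In the first case the upper endpoint cannot fail, and Theorem 4.2(i) controls the lower one. In the second case Theorem 4.2(ii) applies. Part (iii) follows by the same union bound over $T$. ∎

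### A.8 Proof of Theorem 5.1

Apply Proposition 4.1 to $\nu_n=P_n^*$, under the joint law of the sample and the resample. Then $\Delta_n=Z_n+Z_n^*$, where
$$
Z_n^*=\frac{\sqrt n}{\sigma_n}\int\psi_n\,d(P_n^*-P_n).
$$
In the notation of Section A.1, $\sum u_i^2\to1$ and $\max|u_i|\to0$ in probability. By Lindeberg's theorem, the conditional distribution function of $Z_n^*$ converges uniformly to $\Phi$ in probability.

An event whose joint probability tends to zero has conditional probability $o_p(1)$. Hence (a) gives, for every $\delta>0$,
$$
B_n(s,\theta_n)\le\Phi(Z_n+\delta)+o_p(1).
$$
This proves (i). If $n\theta_n\to\infty$, then (b) gives $B_n(s,\theta_n)\ge\Phi(Z_n-\delta)+o_p(1)$. Thus $B_n(s,\theta_n)=\Phi(Z_n)+o_p(1)$, which proves (ii).

Finally, $B_n(a,0)=o_p(1)$ for $a\notin T$ by Proposition 3.3. Part (iii) follows from (i) and a union bound over $T$. ∎

### A.9 Proof of Proposition 6.1

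Choose a binary topology $T$ with adjacent edges $e$ and $s$. Use the nesting $\{\{e,s\},\{s\}\}$, with $\omega=\mathbf 1$ and both coordinates of $z^n$ equal to $\zeta/\sqrt n$. The resulting tree $x^n$ has $x_s^n=\zeta^2/n$.

For each $a\in T$, choose a split $b(a)$ that conflicts with $a$ and with no other edge of $T$. Taking $u=\mathbf 1_a$ in (A.2) gives $r_a(x,y)\ge y_{b(a)}$.

Let $\mu_0$ give equal mass to all binary topologies, with independent exponential edge lengths. Give the splits outside $T$ mean one, and those in $T$ a mean so small that $\bar y_a(\mu_0)<\bar y_{b(a)}(\mu_0)$ for all $a\in T$. Then
$$
k^n=2x^n-\int F_{x^n}\,d\mu_0
$$
has coordinates bounded below by a positive constant, and converges by Proposition 3.4(i).

Let $\mu_n$ be the equal mixture of $\mu_0$ and the product of exponential laws with mean vector $k^n$ on the orthant of $T$. These distributions are regular and have a regular limit. By construction $\nabla G_{\mu_n}(x^n)=0$. Since $x^n$ is interior to a top-dimensional orthant, convexity gives $m(\mu_n)=x^n$.

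The derivation of (A.14) applies to this $x^n$. Writing $\beta_1,\beta_2$ for the two functionals $\beta_U$, we have
$$
n\tilde x_s^n\to\{\zeta+\beta_1(h)\}_+\{\zeta+\beta_2(h)\}_+.
$$
Thus $\tilde x_s^n<\theta_n$ for large $n$ whenever $\beta(h)$ lies outside the closed set
$$
Q=\{\beta:(\zeta+\beta_1)_+(\zeta+\beta_2)_+\ge\zeta^2\}.
$$

The two functionals are positive multiples of $h_e$ and $h_s$. Along a subsequence,
$$
\xi_n=\beta\Big(\sqrt n\int F_{x^n}\,d(P_n-\mu_n)\Big)
$$
converges in distribution to a centred Gaussian vector $\xi$, with convergence of the covariance matrices. The limiting covariance is nonsingular, because $F_{x^n}(y)=y_T$ on the orthant of $T$. Measure distances in the corresponding Mahalanobis metric.

Take $\nu_n=\nu_p$, where $p$ attains $t_n^+(s,c)$. Lemma 2.1, applied to a fine finite net of directions, places $\beta(H_n)$ within distance $c+o_p(1)$ of $\xi_n$. By (A.14) and the covering argument, along the subsequence,
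$$
\liminf_n\operatorname{pr}\{t_n^+(s,c)<\theta_n\}\ge\operatorname{pr}\{\operatorname{dist}(\xi,Q)>c\}.
$$

The set $Q$ lies in the half-plane $\{\beta_1+\beta_2\ge0\}$, for which the corresponding probability is $1-\Phi(c)$. It also lies in $\{\beta_1\ge-\zeta\}$, so a nonempty open part of that half-plane is at distance more than $c$ from $Q$. The right side therefore exceeds $1-\Phi(c)$, and (4.1) completes the proof. ∎
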